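# WHEN LOCAL SCORES SUFFICE: AN EXCLUDED-MINOR THEOREM FOR MATROID-CONSTRAINED RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under a cardinality budget, restless bandits can be controlled almost optimally by scoring each arm separately. We determine the matroids for which this remains true. Let $\nu$ be the largest number of two-element circuits whose direct sum is a minor of the matroid. Local scores are asymptotically optimal for all $N$-arm instances if and only if $\nu=o(N)$, and the same condition characterizes asymptotic tightness of Whittle's relaxation. For a fixed discount factor, the worst loss of local scores over rank-$r$ matroids with a given $\nu$ is $\Theta(\nu^{1/3}r^{2/3})$. The familiar square-root rate therefore fails already at $\nu=1$. For average reward with uniformly mixing arms, the characterization holds for deterministic scores that depend only on the current state of an arm. The proofs rest on a sharp bound for independent rounding in matroids, which also characterizes the matroids whose correlation gap tends to one.

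## 1 INTRODUCTION

A restless multi-armed bandit (RMAB) consists of $N$ Markov decision processes, called arms, that compete for activation. The joint state space is exponentially large, so the usual approach gives each arm a score and activates arms greedily (Whittle, 1988). The main justification is asymptotic. Under a cardinality budget, suitable priority rules lose a vanishing amount per arm as $N$ grows (Weber & Weiss, 1990; Brown & Smith, 2020).

Anonymous (2027) studies RMABs whose feasible sets form a matroid. That paper gives a three-arm instance whose optimal policy has no representation by state-local scores, and proposes comparing actions through a joint continuation value. However, its example uses a cardinality budget, for which the loss from simple priority rules is known to be small at scale. This leaves open which matroids require joint information, and how much that information is worth.

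We show that one minor decides the question. Fix some arms to be active and discard others, so that the remaining constraint reads "activate at most one arm from each of $m$ disjoint pairs." Let $\nu$ be the largest $m$ obtainable in this way. A small counterexample can be placed on each pair, so local scores can lose $\Omega(\nu)$. Our main result is the converse: every matroid without a large minor of this form admits nearly optimal local scores.

For discounted reward, we bound the loss by $O(\nu^{1/3}r^{2/3})$ for arbitrary heterogeneous arms, and construct matroids attaining this order for every $\nu$ and $r$. For average reward, we prove that $\nu=o(N)$ is necessary and sufficient for the exact score class considered by Anonymous (2027). Neither result assumes indexability or a global attractor. The lower bounds compare against the true optimum and allow scores to use private memory and shared randomness.

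The discounted policy uses a clock, private randomization, and one bit of memory per arm. The average-reward policy uses none of these, but it requires mixing, and we do not claim that its convergence rate is optimal.

## 2 RELATED WORK

**Asymptotic optimality.** For cardinality budgets, total gaps of $O(\sqrt N)$ are known for finite-horizon and discounted problems (Brown & Smith, 2020; Zhang & Frazier, 2022). Hong et al. (2023; 2024) obtain this rate for average reward without a global attractor. Zhang et al. (2025) extend it to fully heterogeneous arms under a fixed number of linear budgets. We borrow two ideas from this literature: following single-arm policies from a relaxation, and resolving conflicts by fixed arm priorities, as in the ID policy of Hong et al. (2024). A matroid may have exponentially many relevant inequalities, so concentration for each budget separately does not give our results.

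**Correlation gaps.** Independent rounding in a matroid retains at least a $1-1/e$ fraction of the fractional rank (Calinescu et al., 2007). The worst such fraction, called the correlation gap, governs contention resolution (Chekuri et al., 2014). It tends to one for uniform matroids of growing rank (Yan, 2011) and for $k$-fold matroid unions as $k$ grows (Chekuri et al., 2024). Husić et al. (2022) give bounds in terms of rank and girth and ask about further parameters. For prophet inequalities, Alon et al. (2025) show that large girth does not give a ratio near one, whereas $k$-fold unions do. We give a necessary and sufficient condition for the correlation gap to tend to one.

**Pivotal elements.** Our proof reveals elements at random times, as in the clock analysis of Calinescu et al. (2007). Counting pivotal elements is standard in threshold results for codes (Tillich & Zémor, 2000; Kudekar et al., 2017). Our leave-one-out step is analogous to the degrees-of-freedom calculation in shape-restricted regression (Meyer & Woodroofe, 2000). The new step is to control the pivotal elements by an excluded minor.

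## 3 PROBLEM SETTING

### 3.1 Arms and Matroid Constraints

Let $\mathcal M=(\mathcal E,\mathcal I)$ be a matroid on $N$ arms, with rank function $\operatorname{rk}$, closure $\operatorname{cl}$, and rank $r=\operatorname{rk}(\mathcal E)$. The nullity of a set is $\operatorname{nul}(S):=|S|-\operatorname{rk}(S)$. Adding an element increases the nullity by zero or one. With $x(S):=\sum_{i\in S}x_i$, the convex hull of the independent sets is

$$\mathcal P(\mathcal M)=\{x\ge0:\ x(S)\le\operatorname{rk}(S)\text{ for all }S\subseteq\mathcal E\}.$$

Arm $i$ has a finite state space, a known kernel $P_i(s'\mid s,a)$, and rewards $R_i(s,a)\in[0,1]$, where $a=1$ denotes activation and $a=0$ passivity. At each epoch $t\ge0$, a policy activates a set $A_t\in\mathcal I$. Rewards add across arms, and transitions are conditionally independent. Initial states are independent with known distributions.

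We write $V^\pi$ for expected discounted reward with factor $\gamma\in(0,1)$, and $g^\pi$ for the limit superior of expected average reward. Their optimal values are $V^\star$ and $g^\star$.

For average reward only, we assume that the arms are *$\tau$-mixing*. This means that the transition matrix $P_{i,f}$ of every deterministic stationary single-arm policy $f$ satisfies

$$\sum_{s'}\min_s P_{i,f}^{\tau}(s,s')\ge\tfrac12. \tag{1}$$

Such an integer $\tau$ exists exactly when all these chains are unichain and aperiodic.

### 3.2 Local Scores

An arm *requests* activation when its score is positive. The greedy selector $\Gamma_{\mathcal M}$ scans the requests from highest to lowest score, with ties resolved by index, and accepts each one that keeps the selected set independent. The other requests are *refused*. For a request set $Q$, it accepts $\operatorname{rk}(Q)$ arms and refuses $\operatorname{nul}(Q)$.

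We consider two classes of policies that use this selector.

- In $\Pi_0$, the score of arm $i$ is a fixed function $d_i(s_i)$ of its current state. This is the class of Anonymous (2027).
- In $\Pi_{\rm loc}\supseteq\Pi_0$, the score may depend on time, the arm's own states and past actions, and a shared random seed independent of the environment.

The *prices of locality* of $\mathcal M$ are

$$\Lambda_\gamma(\mathcal M):=\sup\Big(V^\star-\sup_{\pi\in\Pi_{\rm loc}}V^\pi\Big),\qquad \Lambda^{\rm av}_\tau(\mathcal M):=\sup\Big(g^\star-\max_{\pi\in\Pi_0}g^\pi\Big).$$

The outer suprema range over all instances on $\mathcal M$ and all $\tau$-mixing instances on $\mathcal M$, respectively.

### 3.3 Whittle's Relaxation

The discounted relaxation chooses a randomized Markov policy $\pi_i$ for each arm. It maximizes the sum of their values, subject to the vector of activation probabilities lying in $\mathcal P(\mathcal M)$ at every epoch. Its value $\bar V$ is at least $V^\star$, because single-arm Markov policies can reproduce the state-action marginals of any joint policy.

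The average-reward relaxation chooses a stationary state-action distribution $\mu_i$ for each arm. It maximizes $\sum_{i,s,a}\mu_i(s,a)R_i(s,a)$, subject to $x\in\mathcal P(\mathcal M)$ for $x_i:=\sum_s\mu_i(s,1)$. Taking limit points of state-action frequencies shows that its value $\bar g$ is at least $g^\star$.

## 4 PAIR MINORS AND INDEPENDENT REQUESTS

### 4.1 The Pair Number

**Definition 4.1.** A *pair minor* of size $m$ consists of a set $C$ and $m$ disjoint pairs outside $C$ with the following property. For every subset $S$ of the union of the pairs, $C\cup S$ is independent exactly when $S$ contains no full pair. The *pair number* $\nu=\nu(\mathcal M)$ is the largest size of a pair minor.

Equivalently, $\nu$ is the largest number of copies of $U_{1,2}$ whose direct sum is a minor of $\mathcal M$. In a pair minor, $\operatorname{nul}(C\cup S)$ counts the full pairs in $S$. We have $\nu\le r$. The pair number adds over direct sums, since each pair lies in one summand. If $\nu=0$, every element is a loop or coloop and the arms do not interact. We assume $\nu\ge1$ below.

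**Proposition 4.2.**

*(a) A laminar matroid whose defining family has $\ell$ minimal members has $\nu\le\ell$. In particular, any chain of nested capacities has $\nu\le1$.*

*(b) The graphic matroid of a loopless graph with $m$ vertex-disjoint cycles has $\nu\ge m$.*

*(c) The matroid of a uniformly random matrix over $\mathbb F_2$ with $N$ columns has $\nu\le2\sqrt N$ with probability tending to one.*

The proof is in Appendix A.2.

### 4.2 Independent Rounding

For $x\in\mathcal P(\mathcal M)$, let $X$ contain each arm $i$ independently with probability $x_i$. The largest expected number of refusals is

$$G(\mathcal M):=\max_{x\in\mathcal P(\mathcal M)}\mathbb E\operatorname{nul}(X).$$

**Theorem 4.3.** *Every matroid satisfies $\nu/4\le G(\mathcal M)\le9\,\nu^{1/3}r^{2/3}$.*

We derive this from a statement about several epochs, which will also control how refusals spread over time. Let $Z(Y)$ be the union of all circuits contained in $\operatorname{cl}(Y)$.

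**Lemma 4.4.** *Let $x\in\mathcal P(\mathcal M)$ and $u\in(0,1/2]$. Let $\xi_i\in\{0,1\}^T$, $i\in\mathcal E$, be independent random vectors with $\mathbb E\xi_{i,t}\le x_i$. Dependence within each vector is arbitrary. Retain each arm independently with probability $1-2u$, and let $X_t$ be the set of retained arms with $\xi_{i,t}=1$. Define $L_0=\emptyset$ and $L_t=Z(L_{t-1}\cup X_t)$. Then*

$$\mathbb E\operatorname{nul}(X_1)+u\,\mathbb E\,x(L_T)\le5T\sqrt{\nu r/u}. \tag{2}$$

*Proof sketch.* The requests that create $L_T$ span it, so there are at least $x(L_T)$ of them. This is more than the thinned request probabilities predict. The excess comes from arms whose own request changes the sets $L_t$, and each such arm has a parallel partner in a contraction of $\mathcal M$. These arms have rank at most $\nu$ in that contraction. As the retention probability increases, a large collection of them is therefore spanned quickly, so such collections are rare. The full proof is in Appendix A.1. □

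*Proof of Theorem 4.3.* For the lower bound, take a largest pair minor. Set $x_i=1$ on $C$, $x_i=1/2$ on the pairs, and $x_i=0$ elsewhere. This vector is the average of two independent sets, and $\mathbb E\operatorname{nul}(X)=\nu/4$.

For the upper bound, apply Lemma 4.4 with $T=1$. Thinning removes at most $2ur$ elements of $X$ in expectation, so $G(\mathcal M)\le2ur+5\sqrt{\nu r/u}$. Choosing $u=\frac12(\nu/r)^{1/3}$ gives the constant $1+5\sqrt2<9$. □

There is also a multiplicative form. Let $\rho(\mathcal M)$ be the maximum of $m/(m+|C|)$ over pair minors of size $m\ge1$.

**Corollary 4.5.** *Every loopless matroid satisfies*

$$\frac{\rho}{4}\le\sup_{0\ne x\in\mathcal P(\mathcal M)}\frac{\mathbb E\operatorname{nul}(X)}{x(\mathcal E)}\le18\rho^{1/3}.$$

The proof is in Appendix A.2. The correlation gap of a rank function is attained in $\mathcal P(\mathcal M)$ (Husić et al., 2022, Theorem 4.1), so it equals one minus the middle quantity. Hence it tends to one along a sequence of matroids exactly when $\rho\to0$.

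## 5 THE PRICE OF LOCALITY

### 5.1 Discounted Reward

Algorithm 1 lets each arm follow the relaxation until its first refusal.

> **Algorithm 1** Local Scores from the Relaxation
>
> Solve the discounted relaxation to obtain $(\pi_i)_{i\in\mathcal E}$, and mark every arm as live
> **for** $t=0,1,\dots$ **do**
> &emsp;Each live arm samples an action from $\pi_i$ and uses it as its score
> &emsp;Every other arm uses score $0$
> &emsp;Activate the set chosen by $\Gamma_{\mathcal M}$
> &emsp;Every refused arm ceases to be live
> **end for**

**Theorem 5.1.** *For every matroid and every $\gamma\in(0,1)$,*

$$\frac{\gamma\nu}{8}\le\Lambda_\gamma(\mathcal M)\le\frac{9\,\nu^{1/3}r^{2/3}}{(1-\gamma)^2}.$$

*The same bounds hold for the supremum of $\bar V-V^\star$ over instances on $\mathcal M$.*

*Proof.* Run independent reference trajectories under the policies $\pi_i$, and couple each real arm to its reference until its first refusal. The reference active set $X_t$ has independent coordinates with means in $\mathcal P(\mathcal M)$. The real requests form a subset of $X_t$, so at most $G(\mathcal M)$ arms are refused per epoch in expectation. A refusal at epoch $t$ loses at most $\gamma^t/(1-\gamma)$ against that arm's reference. Thus Algorithm 1 earns at least $\bar V-G(\mathcal M)/(1-\gamma)^2$. Theorem 4.3 gives both upper bounds. The lower bounds are proved in Appendix A.3. □

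Algorithm 1 does not need to know $\nu$. Truncating the relaxation at horizon $H$ costs at most $N\gamma^H/(1-\gamma)$. The truncated linear program is solvable in polynomial time, because an independence oracle gives polynomial-time separation over $\mathcal P(\mathcal M)$ (Cunningham, 1984).

Both exponents in Theorem 5.1 are correct.

**Theorem 5.2.** *There is an absolute constant $c_0>0$ with the following property. For all integers $1\le\nu\le r$, some matroid of rank $r$ and pair number $\nu$ satisfies*

$$G(\mathcal M)\ge c_0\,\nu^{1/3}r^{2/3},\qquad\Lambda_\gamma(\mathcal M)\ge c_0\gamma\,\nu^{1/3}r^{2/3}.$$

*The second bound also holds for the supremum of $\bar V-V^\star$.*

*Proof sketch.* Take $k$ blocks of $2m$ arms, and allow any $j$ blocks to activate at most $mj+j(k-j)$ arms together. Strict concavity in $j$ forces $\nu=1$. Yet the rank function is within $k^2/4$ of that of $k$ separate budgets, each of which costs local scores $\Omega(\sqrt m)$. Choosing $k$ to be a small multiple of $\sqrt m$ gives loss $\Omega(m)$ at rank $\Theta(m^{3/2})$. Direct sums give general $\nu$. The full proof is in Appendix A.3. □

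### 5.2 Stationary State-Local Scores

A policy in $\Pi_0$ cannot remember a refusal. A refused arm may therefore request too often and displace further arms. The sets $L_t$ in Lemma 4.4 contain this entire cascade.

**Theorem 5.3.** *For every $\tau$-mixing instance on $\mathcal M$, some policy in $\Pi_0$ has average reward at least*

$$\bar g-22N\left(\frac{\tau^6\nu r}{N^2}\right)^{1/11}$$

*from every initial state. Conversely, every $\mathcal M$ supports a $2$-mixing instance, with at most four states per arm, on which every $\pi\in\Pi_{\rm loc}$ has $g^\pi\le g^\star-\nu/120$.*

The two parts are proved in Appendices A.4 and A.5.

### 5.3 The Characterization

**Corollary 5.4.** *Fix $\gamma\in(0,1)$ and $\tau\ge2$. For any sequence of matroids $\mathcal M_N$ on $N$ arms, the following are equivalent.*

1. *$\nu(\mathcal M_N)=o(N)$.*
2. *$\Lambda_\gamma(\mathcal M_N)=o(N)$.*
3. *$\Lambda_\tau^{\rm av}(\mathcal M_N)=o(N)$.*
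4. *$\bar V-V^\star=o(N)$ uniformly over instances.*
5. *$\bar g-g^\star=o(N)$ uniformly over $\tau$-mixing instances.*

*Proof.* Since $r\le N$, Theorems 5.1 and 5.3 give everything except the implication from 5 to 1. For this implication, take $x$ attaining $G(\mathcal M)$. Let arm $i$ be ready with probability $x_i$, independently at each epoch, and pay one when a ready arm is activated. Then $\bar g=x(\mathcal E)$ and $g^\star=\mathbb E\operatorname{rk}(X)$. The gap is $G(\mathcal M)\ge\nu/4$. □

By Proposition 4.2, local scores are asymptotically optimal under arbitrarily many nested capacities and under almost all binary matrix constraints. They can lose a constant per arm under the forest constraint of a square grid.

## 6 CONCLUSION

The pair number determines whether joint information has first-order value in a matroid-constrained RMAB. When it is sublinear, no continuation-based method can improve on the best local scores by more than $o(N)$. When it is linear, some instances require joint information to avoid a linear loss. Two questions remain open here: the optimal rate for stationary scores, and whether the same minor governs instances restricted to two-state arms. Our upper bounds cover such arms, but our lower bounds for local scores use three or four states.

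## APPENDICES

## A PROOFS

### A.1 Proof of Lemma 4.4

For $Y\subseteq\mathcal E$, define

$$W(Y):=\{i\notin\operatorname{cl}(Y):\ \operatorname{cl}(Y+i)\ne\operatorname{cl}(Y)+i\}.$$

These are the nonloops of $\mathcal M/Y$ that are parallel to another element. We use three facts.

**(F1)** The map $Z$ is monotone, and $\operatorname{rk}(Z(Y))=\operatorname{rk}(Y\cap Z(Y))=\operatorname{rk}(Y)-|Y\setminus Z(Y)|$. Indeed, the elements of $\operatorname{cl}(Y)\setminus Z(Y)$ are the coloops of the restriction to $\operatorname{cl}(Y)$. They all belong to $Y$, and deleting each lowers the rank by one.

**(F2)** If $i\notin W(Y)$, then $Z(Y+i)=Z(Y)$. The closure either stays the same or gains only the coloop $i$.

**(F3)** The rank of $W(Y)$ in $\mathcal M/Y$ is at most $\nu$. To see this, take a basis of $W(Y)$ in $\mathcal M/Y$ and a parallel partner for each of its elements. Together with a basis $C$ of $Y$, these form a pair minor.

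Give the arms independent uniform labels $\theta_i\in[0,1]$. For $p\in[0,1)$, let

$$X_t^p:=\{i:\theta_i\le p,\ \xi_{i,t}=1\},\qquad Y_t^p:=L_{t-1}^p\cup X_t^p,\qquad L_t^p:=Z(Y_t^p),$$

with $L_0^p=\emptyset$. All these sets increase with $p$. Also $L_{t-1}^p\subseteq L_t^p$, because $L_{t-1}^p$ is a union of circuits contained in $Y_t^p$. The lemma concerns $p=1-2u$. Put $z_{i,t}:=\mathbb E\xi_{i,t}$ and

$$w_t(p):=\sum_i z_{i,t}\,\mathbb 1\{\theta_i>p,\ i\in W(Y_t^p)\}.$$

**Lemma A.1 (Leave-one-out bound).** *For every $p<1$,*

$$\mathbb E\operatorname{nul}(X_1^p)+(1-p)\,\mathbb E\,x(L_T^p)\le\sum_{t=1}^T\frac{\mathbb E\,w_t(p)}{1-p}.$$

*Proof.* We omit the superscript $p$. By (F1),

$$\operatorname{rk}(L_1)=|X_1\cap L_1|-\operatorname{nul}(X_1),\qquad \operatorname{rk}(L_t)\le\operatorname{rk}(L_{t-1})+|X_t\cap(L_t\setminus L_{t-1})|.$$

Let $I_i\in\{0,1\}$ indicate that $i\in X_t\cap(L_t\setminus L_{t-1})$ for some $t$. Summing over $t$ and using $x(L_T)\le\operatorname{rk}(L_T)$ gives

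$$\operatorname{nul}(X_1)+x(L_T)\le\sum_iI_i. \tag{3}$$

Define $Y_t^{-i}$ and $L_t^{-i}$ by the same recursion, with $i$ removed from every $X_t$. These sets are independent of $(\theta_i,\xi_i)$, and $L_t^{-i}\subseteq L_t$. If no $t$ has both $i\in X_t$ and $i\in W(Y_t^{-i})$, then (F2) and induction give $L_t=L_t^{-i}$ for all $t$. Therefore

$$I_i\le\sum_t\mathbb 1\{i\in X_t\}\Big(\mathbb 1\{i\in L_t^{-i}\setminus L_{t-1}^{-i}\}+\mathbb 1\{i\in W(Y_t^{-i})\}\Big).$$

Since $\Pr(i\in X_t)=pz_{i,t}\le px_i$, independence yields

$$\mathbb EI_i\le px_i\Pr(i\in L_T)+\sum_tz_{i,t}\Pr\big(i\in W(Y_t^{-i})\big).$$

On the event $\theta_i>p$ we have $Y_t=Y_t^{-i}$. Hence

$$(1-p)\Pr\big(i\in W(Y_t^{-i})\big)=\Pr\big(\theta_i>p,\ i\in W(Y_t)\big).$$

Sum over $i$ and substitute into equation 3. □

**Lemma A.2 (Pivotal mass).** *For every $t$,*

$$\mathbb E\int_{1-2u}^{1-u}\frac{w_t(p)}{1-p}\,dp\le5\sqrt{\nu ru}.$$

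*Proof.* Fix $t$ and omit it from the notation. Let $\lambda$ be the measure $dp/(1-p)$ on $[1-2u,1-u]$. Its total mass is $\ln2$.

Increase $p$ continuously, revealing $(\theta_i,\xi_i)$ when $p=\theta_i$. Say that $i$ *arrives* at that moment if $\xi_{i,t}=1$. An unrevealed arm arrives with intensity $z_i$ with respect to $\lambda$, and it then joins $Y^p$. The set

$$U^p:=\{i:\theta_i>p,\ i\notin\operatorname{cl}(Y^p)\}$$

decreases with $p$ and satisfies $\mathbb E\,z(U^{1-2u})\le2ur$. Moreover, $w(p)=z(W(Y^p)\cap U^p)$. All these processes are adapted, piecewise constant, and right-continuous.

Fix a level $a>0$, and define disjoint phases within the interval as follows. When no phase is running, start one at the first time $q$ with $w(q)\ge a$, and freeze the set $H:=W(Y^q)\cap U^q$. End the phase when $z(H\cap U^p)\le a/2$, or when the interval ends. The phases cover $\{p:w(p)\ge a\}$.

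Each phase begins with $z(U^q)\ge a$, and each phase other than the last lowers $z(U^p)$ by at least $a/2$. There are thus at most $2z(U^{1-2u})/a$ phases, and at most $4ur/a$ in expectation.

Call an arrival during a phase a *hit* if the arriving arm was in $H\cap U^p$ immediately beforehand. Each hit lowers the rank of $H$ in $\mathcal M/Y^p$ by at least one, and this rank never increases. By (F3), a phase contains at most $\nu$ hits.

Throughout a phase, hits have intensity at least $a/2$ with respect to $\lambda$. The phase endpoints are stopping times, so the expected number of hits equals the expected integral of this intensity. Consequently,

$$\frac a2\;\mathbb E\,\lambda\{p:w(p)\ge a\}\le\nu\cdot\frac{4ur}{a}.$$

Integrating over $a$ gives

$$\mathbb E\int w\,d\lambda\le\int_0^\infty\min\Big\{\ln2,\ \frac{8\nu ur}{a^2}\Big\}\,da=2\sqrt{8\ln2\cdot\nu ur}\le5\sqrt{\nu ru}.\qquad\square$$

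To finish the proof of Lemma 4.4, let $F(p):=\mathbb E\operatorname{nul}(X_1^p)+u\,\mathbb E\,x(L_T^p)$. This function is nondecreasing. For $p\le1-u$, it is at most the left side of Lemma A.1. Integrating over $[1-2u,1-u]$ and applying Lemma A.2 gives $uF(1-2u)\le5T\sqrt{\nu ru}$, which is equation 2. □

**Remark.** The expectation in Lemma A.2 is the expected number of arrivals from $W(Y^p)$. Each such arrival strictly enlarges the cyclic flat $Z(Y^p)$. If chains of cyclic flats have at most $h$ strict inclusions, the same proof gives $G(\mathcal M)\le2ur+h/u$, and hence $G(\mathcal M)\le3\sqrt{hr}$. A cardinality budget has $h\le1$, which recovers the square-root rate.

### A.2 Examples and the Correlation Gap

We first record an observation about matroids described by integer capacities $|A\cap F|\le b(F)$.

**(F4)** For each pair $\{a,a'\}$ of a pair minor, some capacity set $F$ contains that pair, satisfies $|C\cap F|=b(F)-1$, and misses every other pair.

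Indeed, $C+a+a'$ violates a capacity that both $C+a$ and $C+a'$ respect, which gives the first two properties. The third holds because $C+a+e$ is independent for every element $e$ of another pair.

*Proof of Proposition 4.2.* For (a), the sets given by (F4) are pairwise incomparable. In a laminar family they are therefore disjoint, and each contains a minimal member.

For (b), choose two edges of each cycle as a pair, and put the remaining cycle edges in $C$.

For (c), let $m=\lceil2\sqrt N\rceil$, and fix a candidate $C$ with ordered pairs $(a_j,a'_j)_{j\le m}$. Condition on the columns in $C\cup\{a_1,\dots,a_m\}$. They must be independent, so the span of $C$ has codimension at least $m$. Each $a'_j$ must lie in $a_j+\operatorname{span}(C)$, and these events have joint probability at most $2^{-m^2}$. A union bound gives $2^NN^{2m}2^{-m^2}\to0$. □

*Proof of Corollary 4.5.* For the lower bound, use the vector from the proof of Theorem 4.3 on a pair minor attaining $\rho$.

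For the upper bound, let $\ell=x(\mathcal E)$. A circuit of size $n$ gives a pair minor with $m=1$ and $|C|=n-2$, so $n\ge1+1/\rho$. Hence $\operatorname{nul}(X)\le(|X|-1/\rho)^+$. If $\ell\le1/(2\rho)$, the inequality $(y-d)^+\le y^2/(4d)$ with $d=1/(2\rho)$ gives

$$\mathbb E\operatorname{nul}(X)\le\tfrac{\rho}{2}\operatorname{Var}|X|\le\tfrac{\rho}{2}\ell.$$

Otherwise, truncate $\mathcal M$ to rank $k=\lceil\ell\rceil\le2\ell$. The vector $x$ remains feasible, and nullities do not decrease. A pair minor of size $m\ge2$ in the truncation has $|C|+2\le|C|+m\le k$, so it is also a pair minor of $\mathcal M$. The truncation thus has pair number at most $\max\{1,\rho k\}\le2\rho\ell$. Theorem 4.3 gives $\mathbb E\operatorname{nul}(X)\le18\rho^{1/3}\ell$. □

### A.3 Discounted Lower Bounds

**The arms.** Fix $c\in(0,1)$. Each arm has three states: *idle*, *announced*, and *due*. An announced arm becomes idle if activated and due otherwise. Idle and due arms always become idle. Activating an idle or announced arm costs $c\gamma$, and leaving a due arm passive costs $1$. All other costs are zero, and reward is one minus cost. A *forced* arm is the same, except that it moves from announced to due under both actions.

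Let a set $C$ of forced arms start announced. Let each arm of a set $B$, disjoint from $C$, start announced with probability $1/2$ and idle otherwise. Write $X\subseteq B$ for the announced arms in $B$. All remaining arms start idle. In both constructions below, $\mathbf 1_C+\frac12\mathbf 1_B\in\mathcal P(\mathcal M)$, so the relaxation has cost zero.

After the first action $A_0$, the least possible total cost is

$$\gamma\big[c|A_0|+\operatorname{nul}(C\cup(X\setminus A_0))\big]\ge\gamma c\operatorname{nul}(C\cup X).$$

Equality holds if $A_0\subseteq X$ and its removal leaves a basis of $C\cup X$. An independent set $A_0$ of this kind exists in both constructions. Hence

$$\text{optimal cost}=\bar V-V^\star=\gamma c\,\mathbb E\operatorname{nul}(C\cup X). \tag{4}$$

For a policy in $\Pi_{\rm loc}$, condition on the seed, and let $Q$ be the request set at epoch $0$. Each arm's membership in $Q$ is a function of its own initial state. Since $A_0\subseteq Q$ and $|A_0|=\operatorname{rk}(Q)$,

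$$\text{local cost}\ge\gamma\,\mathbb E\big[c\operatorname{rk}(Q)+\operatorname{nul}(C\cup(X\setminus Q))\big]. \tag{5}$$

**Lower bounds in Theorem 5.1.** Take a largest pair minor, let $B$ be the union of its pairs, and set $c=1/2$. Activating one arm from each full pair of $X$ attains equation 4, whose value is $\gamma\nu/8$.

In equation 5, $\operatorname{rk}(Q)$ is at least the number of pairs met by $Q$. If some arm of a pair requests when announced, that pair contributes at least $c/2=1/4$ to the first term. Otherwise it contributes $1/4$ to the second term. The local cost is therefore at least $\gamma\nu/4$. □

**The matroid for Theorem 5.2.** For $1\le k\le m$, take $k$ disjoint blocks of $2m$ arms. Write $E_J$ for the union of the blocks indexed by $J$. Declare $A$ independent in $\mathcal M_{k,m}$ when

$$|A\cap E_J|\le\varphi(|J|)\quad\text{for all }J,\qquad\varphi(j):=mj+j(k-j).$$

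The function $\varphi$ is concave and nondecreasing on $\{0,\dots,k\}$. Thus $f(S):=\varphi(\text{number of blocks met by }S)$ is integer-valued, monotone, and submodular, with $f(\emptyset)=0$. For any such $f$, the sets $A$ with $|S|\le f(S)$ for all $S\subseteq A$ form a matroid (Edmonds, 1970). So $\mathcal M_{k,m}$ is a loopless matroid of rank $mk$.

Its pair number is one. It is at least one because the ground set is dependent. Suppose that a pair minor has pairs $\{a,a'\}$ and $\{b,b'\}$. By (F4), there are incomparable $J,K$ with $a\in E_J$, $b\in E_K$, and

$$\varphi(|J|)+\varphi(|K|)-2=|C\cap E_{J\cup K}|+|C\cap E_{J\cap K}|\le\varphi(|J\cup K|)-2+\varphi(|J\cap K|).$$

The inequality uses independence of $C+a+b$. It contradicts the identity

$$\varphi(|J|)+\varphi(|K|)-\varphi(|J\cup K|)-\varphi(|J\cap K|)=2|J\setminus K|\,|K\setminus J|>0.$$

Let $\operatorname{rk}_0$ be the rank function of the partition matroid with capacity $m$ in each block. Then

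$$\operatorname{rk}_0(S)\le\operatorname{rk}(S)\le\operatorname{rk}_0(S)+k^2/4. \tag{6}$$

The first inequality follows from $\varphi(j)\ge mj$. For the second, use $\operatorname{rk}(S)\le\varphi(|J|)+|S\setminus E_J|$, where $J$ indexes the blocks containing more than $m$ elements of $S$.

**Proof of Theorem 5.2.** Set $c=10^{-3}$, $\sigma=\sqrt{m/2}$, and $k=\lfloor c\sigma\rfloor$, with $m$ larger than a suitable absolute constant. Take the direct sum of $\nu$ copies of $\mathcal M_{k,m}$. Let $B$ be its ground set and let $C=\emptyset$.

The set $B$ is a union of two disjoint independent sets, so $\frac12\mathbf 1_B$ is feasible. The set $X$ is also such a union. Extending one of its two parts to a basis of $X$ leaves an independent remainder, so equation 4 applies.

In one block, let $n$ and $q$ count the elements of $X$ and $Q$. The variable $n$ is binomial with mean $m$ and variance $\sigma^2$. The central limit theorem gives the first inequality below, and symmetry with Cauchy–Schwarz gives the second:

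$$\sigma/3\le\mathbb E(n-m)^+\le\sigma/2.$$

By equation 6,

$$\nu(k\sigma/3-k^2/4)\le\mathbb E\operatorname{nul}(X)\le\nu k\sigma/2. \tag{7}$$

We claim that every block satisfies

$$c\,\mathbb E\min\{q,m\}+\mathbb E(n-q-m)^+\ge0.9\,c\sigma. \tag{8}$$

The variable $q$ is a sum of independent indicators, so $\operatorname{Var}q\le\mathbb Eq$.

- If $\mathbb Eq\ge\sigma$, Chebyshev's inequality gives $\Pr(q<0.95\sigma)\le400/\sigma$. The first term suffices for large $m$.
- If $\mathbb Eq<\sigma$, it gives $\Pr(q>2\sigma)\le1/\sigma$. Also $\Pr(n\ge m+3\sigma)$ converges to a normal tail probability exceeding $0.0013$. For large $m$, the second term is at least $0.001\sigma=c\sigma$.

Equations 4–8 show that the local cost exceeds the optimal cost by at least

$$\gamma\nu\big(0.9\,ck\sigma-k^2/4-0.5\,ck\sigma\big)\ge0.15\,\gamma\nu ck\sigma=\Omega(\gamma\nu m).$$

Equations 4 and 7 also give $G(\mathcal M)=\Omega(\nu m)$ and $\bar V-V^\star=\Omega(\gamma\nu m)$. The rank is $\nu mk=\Theta(\nu m^{3/2})$.

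If $r/\nu$ exceeds a suitable absolute constant, choose the largest $m$ with $\nu mk\le r$, and add idle coloops to reach rank $r$. Then $\nu m=\Theta(\nu^{1/3}r^{2/3})$. Otherwise, use $\nu$ copies of $U_{1,2}$ and $r-\nu$ coloops, and apply the lower bounds of Theorems 4.3 and 5.1. □

### A.4 Construction of Stationary Scores

We prove the first part of Theorem 5.3. Let $u=(\tau^6\nu r/N^2)^{1/11}$. The claim is trivial if $u>1/2$. Otherwise set $T=\lceil2\tau^2/u^2\rceil\le3\tau^2/u^2$, and take an optimal solution $(\mu_i)$ of the relaxation, with activation rates $x$.

**Removing small rates.** Fix an arm. Let $g_0$ be the average reward of its always-passive policy, and let $P_0,P_1$ be its two transition matrices. By equation 1, the bias $h=\sum_{t\ge0}(P_0^tR_i(\cdot,0)-g_0)$ has span at most $2\tau$. The Poisson equation and stationarity of $\mu_i$ give

$$\sum_{s,a}\mu_i(s,a)R_i(s,a)-g_0=\sum_s\mu_i(s,1)\big[R_i(s,1)-R_i(s,0)+(P_1-P_0)h(s)\big]\le3\tau x_i.$$

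Whenever $x_i<u/\tau$, replace $\mu_i$ by the passive stationary distribution. This loses at most $3uN$ in total and preserves $x\in\mathcal P(\mathcal M)$. Every positive rate is now at least $u/\tau$.

**Random design.** In a unichain Markov decision process, every stationary state-action distribution is a mixture of those of deterministic stationary policies (Puterman, 1994, Section 8.8). For each arm, draw the following independently:

- a deterministic policy $f_i$ from such a mixture for $\mu_i$, with $f_i\equiv0$ if $x_i=0$;
- a uniform integer $t_i\in\{1,\dots,T\}$;
- two coins with success probabilities $1-u$ and $1-2u$.

The arm *participates* if both coins succeed. Its score is

$$d_i(s):=(T+1-t_i)\,f_i(s)\,\mathbb 1\{i\text{ participates}\}.$$

Every outcome of these draws defines a policy in $\Pi_0$. The policy uses $t_i$ only as a priority. The analysis also uses it as the epoch from which we track arm $i$.

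**Coupling.** Independently for each arm, start copies of the chain $P_{i,f_i}$ at epoch $t_i$: one from every state, and one from the stationary distribution. By equation 1, we can couple them so that, in each block of $\tau$ steps, a fair coin decides whether all copies receive a common endpoint. Intermediate states are drawn conditionally on the endpoints. After the first success, the copies move together. Each copy has the correct Markov law. The number $\kappa_i$ of steps until the first success has mean $2\tau$ and is independent of $t_i$. Thus, for every $t$,

$$\Pr(t_i\le t<t_i+\kappa_i)\le2\tau/T\le u^2/\tau. \tag{9}$$

Let $\xi_{i,t}=1$ if the first coin succeeds, $t\ge t_i$, and $f_i$ prescribes activation for at least one copy at epoch $t$. If $x_i=0$, then $\xi_{i,t}=0$. Otherwise, comparison with the stationary copy gives

$$\mathbb E\xi_{i,t}\le(1-u)(x_i+u^2/\tau)\le(1-u)(1+u)x_i\le x_i.$$

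Lemma 4.4 applies, with the second coin deciding retention. Let $X_t$ and $L_t$ be the resulting sets.

Now run the real system from an arbitrary state at epoch $0$. From epoch $t_i$, a participating arm follows the copy started at its actual state, until its first refusal at or after $t_i$. All other transitions use fresh randomness. Decisions depend only on the past and present of the followed copies. Conditional on the design, this construction therefore has the law of the policy.

**Containing the refusals.** We claim that every arm $i$ refused during $[t_i,t]$ belongs to $L_t$. This is vacuous for $t=0$. Suppose that it holds at $t-1$, and consider an arm $j$ with $t_j\le t$ that requests at epoch $t$. Either it was refused during $[t_j,t-1]$ and lies in $L_{t-1}$, or it still follows a copy and lies in $X_t$.

If $i$ is refused at epoch $t\ge t_i$, it forms a circuit with requests scanned earlier. Each of those arms has $t_j\le t_i\le t$. The circuit is therefore contained in $L_{t-1}\cup X_t$, so $i\in L_t$. Since $L_{t-1}\subseteq L_t$, the claim follows.

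A refused arm has $x_i\ge u/\tau$. Thus at most $(\tau/u)\,x(L_T)$ arms are refused while being tracked.

**Reward.** At epoch $T$, an arm earns the reward of its stationary copy if it participates, its copies have merged, and it has not been refused while tracked. Hence the real reward at epoch $T$ is at least

$$\Psi:=(\text{total reward of the stationary copies})-\#\{\text{nonparticipants}\}-\#\{i:t_i+\kappa_i>T\}-\frac\tau u\,x(L_T).$$

The variable $\Psi$ does not depend on the initial state. By equations 2 and 9,

$$\mathbb E\Psi\ge(\bar g-3uN)-3uN-uN-15\tau^3\sqrt{\nu r}\,u^{-9/2}=\bar g-22uN.$$

Fix a design for which the conditional expectation of $\Psi$ is at least this value. Its policy earns at least $\bar g-22uN$ in expectation at epoch $T$, from every initial state. By the Markov property, the same holds at every later epoch. □

### A.5 Average-Reward Lower Bound

We prove the second part of Theorem 5.3. We use rewards in $[-15,15]$ and rescale at the end. All passive rewards are zero.

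Take a largest pair minor. Arms in $C$ have one state and active reward $15$. Arms outside $C$ and the pairs have one state and active reward $-15$. Each pair $\{a,b\}$ is defined as follows.

- Arm $a$ has state $y\in\{0,1\}$ and active reward $9y-2$. Its next state is a fair bit if it is active, and $0$ otherwise.
- Arm $b$ has state $(z,w)\in\{0,1\}^2$ and active reward $11(2z-1)$. Under either action, its next state is $(w,w')$ for a fresh fair bit $w'$.

All arms are $2$-mixing. Define weights $\omega_a:=9y-2+4(1-w)$ for the first arm of each pair, and let every other weight equal the active reward. Put

$$\Phi(\mathbf s):=\sum_{\text{pairs}}\max\{0,\omega_a,\omega_b\},\qquad\Delta(\mathbf s,A):=15|C|+\Phi(\mathbf s)-\omega(A).$$

The expected next contribution of a pair to $\Phi$ is $11$ if $w=1$, and $1+4\cdot\mathbb 1\{a\in A\}$ if $w=0$. The total reward $R(\mathbf s,A)$ therefore satisfies

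$$R(\mathbf s,A)+\mathbb E[\Phi(\mathbf s')\mid\mathbf s,A]-\Phi(\mathbf s)=15|C|+\sum_{\text{pairs}}(1+10w)-\Delta(\mathbf s,A).$$

Telescoping shows that the average reward of any policy over a long horizon is $15|C|+6\nu+o(1)$ minus the time average of $\mathbb E\Delta$. A joint policy attains $\Delta=0$ by activating $C$ and the heaviest arm of each pair whenever its weight is positive. For a policy in $\Pi_{\rm loc}$, we show that $\mathbb E\Delta\ge\nu/4$ at every epoch $t\ge2$.

Let $A$ be the selected set. Let $d$ count the full pairs in $A$, let $o$ count its arms outside $C$ and the pairs, and let $k$ count the pairs missed by $A$ whose arm $a$ requests. Independence of $A$ gives $d\le|C\setminus A|$.

We also have $k\le d+o$. To see this, remove from $A$ the $o$ outside arms and one arm of each full pair, and add the $k$ requesting arms. The result is an independent set of requests, so it is no larger than $A$.

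For each pair, let $\delta:=\max\{0,\omega_a,\omega_b\}-\omega(A\cap\{a,b\})$. This is at least $-11$ for a full pair and nonnegative otherwise. Hence

$$\Delta=15|C\setminus A|+15o+\sum_{\text{pairs}}\delta\ \ge\ 2d+2k+\sum_{\text{pairs not full}}\delta. \tag{10}$$

Call a pair *mistaken* if $y=z=0$ and one of the following holds.

- We have $w=0$, and $a$ does not request. Then $\omega_a=2$ and $\omega_b=-11$, the pair is not full, and $\delta\ge2$.
- We have $w=1$, and $a$ requests. Then both weights are at most $-2$. The pair is counted by $d$, is counted by $k$, or has exactly one selected arm and $\delta\ge2$.

Each mistaken pair contributes at least $2$ to the right side of equation 10.

For $t\ge2$, the bit $z_t=w_{t-1}$ is fair, and $y_t=0$ has probability at least $1/2$ given the past. Thus $\Pr(y_t=z_t=0)\ge1/4$. The fresh bit $w_t$ is independent of the triple consisting of $y_t$, $z_t$, and the request of arm $a$. So each pair is mistaken with probability at least $1/8$, and $\mathbb E\Delta\ge\nu/4$.

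Mapping each reward $R$ to $(R+15)/30$ gives rewards in $[0,1]$ and a loss of at least $\nu/120$. □
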